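# Pipage Rounding: Shorter Proofs of the Performance Guarantees via Concave Minorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the pipage rounding theorem of Ageev and Sviridenko for ε-convex objectives and of the four approximation guarantees they derive with it. Instead of comparing the objective with a relaxation at fractional points, we optimize a concave function lying below the objective. The guarantee is then read off at one integral point, the optimum. This yields the ratios

- $1-(1-1/k)^k$ for maximum coverage with sets of size at most $k$, also under a knapsack constraint when $k\ge2$;
- $\min_r\{1-(1-1/r)^r-r^{-r}\}$ for hypergraph max cut with given sizes of parts, where $r$ ranges over the edge sizes;
- $3/2$ for total weighted completion time on unrelated machines with bounded numbers of jobs.

**Keywords:** approximation algorithm, pipage rounding, concave minorant, maximum coverage, max cut, scheduling

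## 1. Introduction

A rounding algorithm has to find a good fractional point and then make it integral without losing its value. Ageev and Sviridenko (2004) showed that, under degree constraints in a bipartite graph, the second task can always be done if the objective $F$ is convex along alternating paths and cycles. For the first task they maximize a relaxation $L$ that agrees with $F$ at integral points, and they prove $F\ge CL$ at fractional points. Their main result is this method, together with four approximation algorithms built on it. Later accounts, such as the lecture notes of Chakrabarty and the paper of Schäfer and Zweers (2020), keep the same plan.

We reprove the method and all four guarantees, with the same constants and by deterministic polynomial-time algorithms. The simplification comes from giving up the agreement with $F$ at integral points. We maximize a concave *minorant* $M\le F$, so the only thing left to estimate is the value of $M$ at an integral optimum. For coverage and cuts, a single construction of $M$ turns this estimate into a count.

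Two earlier works come closest. Dughmi et al. (2011) maximize the concave expected value of a Poisson rounding and check its quality only at integral points. Barman et al. (2021) interpolate a nondecreasing concave utility at the integers, obtain a linear program, and reduce their ratio to integer arguments. Both obtain $1-e^{-1}$ for ordinary coverage. We take the viewpoint from the first and the interpolation from the second, and apply them to the arithmetic-geometric mean bound. This keeps the dependence on set sizes and also handles cuts, which are not monotone.

Section 2 proves the general theorem and constructs the minorant. The rounding is treated as cycle cancelling in a circulation. This removes the distinctions between paths and cycles and between integral and non-integral degrees. Cycle cancelling is classical (see Kang and Payor, 2015), and we claim no new rounding procedure.

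Section 3 treats maximum coverage, where our argument is about as long as the usual one. The substantial savings come after it.

In Section 4, on hypergraph cuts, an inequality originally proved in three cases is replaced by a one-line fact about integers.

In Section 5, on knapsack coverage, we solve one linear program for each enumerated set, where the original algorithm solves a sequence of them. The greedy ordering of the optimum and the growing list of forbidden elements are no longer needed.

In Section 6, on scheduling, an approximately solved program with a quadratic constraint is replaced by an exactly solved one with linear constraints.

We do not revisit the integrality gap examples or the hardness reduction of the original paper. None of its results is used in our proofs.

## 2. Pipage rounding: The general scheme

All numerical data are rational. Let $G=(U,W;E)$ be a bipartite graph with integers $a_v\le b_v$ at its vertices. Write $d_x(v)=\sum_{e\in\delta(v)}x_e$, and let $P$ be the set of rational vectors $x\in[0,1]^E$ with

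$$a_v\le d_x(v)\le b_v,\qquad v\in U\cup W .$$

This covers constraints of the types $\le$, $=$ and $\ge$. Given $F:P\to\mathbb Q$, computable in polynomial time, we wish to maximize $F$ over the binary points of $P$.

For a path or cycle $R$ of $G$, let $\chi_R$ be alternately $+1$ and $-1$ along $R$ and zero elsewhere.

**Definition 1** (Ageev and Sviridenko). The function $F$ is *ε-convex* if, whenever $x\in P$ is non-integral on all edges of a path or cycle $R$, the function $\varepsilon\mapsto F(x+\varepsilon\chi_R)$ is convex on $\{\varepsilon:x+\varepsilon\chi_R\in P\}$.

**Theorem 1.** *If $F$ is ε-convex, then from any $\check x\in P$ one can compute in polynomial time a binary $\bar x\in P$ such that $F(\bar x)\ge F(\check x)$ and*

$$\lfloor d_{\check x}(v)\rfloor\le d_{\bar x}(v)\le\lceil d_{\check x}(v)\rceil\qquad\text{for all }v.$$

**Proof:** Direct each edge $e$ from $U$ to $W$ and give it flow $\check x_e$. Add a vertex $s$, with arcs $su$ of flow $d_{\check x}(u)$ for $u\in U$ and arcs $ws$ of flow $d_{\check x}(w)$ for $w\in W$. This is a circulation. We shall keep it a circulation and keep every flow between the floor and the ceiling of its initial value. The arcs at $s$ always carry the degrees, so the flow on $E$ then stays in $P$ and obeys the stated bounds.

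By conservation, no vertex meets exactly one arc of non-integral flow. Hence these arcs, if there are any, contain a cycle $Z$, directions being ignored. Send $\varepsilon$ units around $Z$, adding on forward arcs and subtracting on backward ones. The floors and ceilings confine $\varepsilon$ to a closed interval containing $0$.

Now $R=Z-s$ is a path or cycle of $G$. It alternates between $U$ and $W$, so the flow on $E$ changes by $\pm\varepsilon\chi_R$. By convexity, $F$ is at least as large at one end of the interval as at $0$. Move to that end and repeat.

Each step makes another arc integral, and integral arcs never change, so the number of steps is at most the number of arcs. A common denominator of the entries of $\check x$ remains a common denominator of all flows. The running time is therefore polynomial. □

**Corollary 1.** *Let $F$ be ε-convex and let $x^*$ be an optimal binary point of $P$. Suppose that a maximizer $\check x$ of some function $M$ over $P$ can be found in polynomial time, that $F(\check x)\ge M(\check x)$, and that $M(x^*)\ge CF(x^*)$. Then a binary $\bar x\in P$ with $F(\bar x)\ge CF(x^*)$ can be found in polynomial time.*

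**Proof:** Round $\check x$ by Theorem 1. Then
$$F(\bar x)\ge F(\check x)\ge M(\check x)\ge M(x^*)\ge CF(x^*).\qquad\square$$

The general scheme of Ageev and Sviridenko is the case $M=CL$. Its minimization version follows by changing signs.

**Sums of products.** Up to sign, every objective below has the form

$$F(x)=K-\sum_j w_j\,\Pi_j(x), \tag{1}$$

where $K$ is a constant, $w_j\ge0$, and $\Pi_j$ is a product of $r_j\ge1$ factors, each of the form $x_e$ or $1-x_e$.

**Lemma 1.** *Suppose that along a segment of the unit cube each $\Pi_j$ has at most one increasing factor and at most one decreasing factor, the others being constant. Then (1) is convex on that segment.*

**Proof:** On the segment, $\Pi_j=\gamma(a+\alpha\varepsilon)(b-\beta\varepsilon)$ with $\alpha,\beta,\gamma\ge0$, where a missing factor is read as $1$. This is concave in $\varepsilon$. □

In particular, (1) is ε-convex if each $\Pi_j$ is a product of variables $x_e$ over distinct edges with a common end. Indeed, at any vertex $\chi_R$ has at most one entry of each sign.

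**Lemma 2.** *For every $F$ of the form (1) there is a function $M\le F$ on the unit cube with the following properties. It can be maximized exactly, in polynomial time, over any nonempty polytope in the cube given by a list of linear inequalities. At a binary point $y$,*

$$M(y)=K-\sum_j w_j\,(m_j/r_j)^{r_j}, \tag{2}$$

*where $m_j$ is the number of factors of $\Pi_j(y)$ equal to $1$.*

**Proof:** Let $h_r$ be the piecewise linear function on $[0,r]$ that interpolates $(\sigma/r)^r$ at $\sigma=0,1,\dots,r$. Since $(\sigma/r)^r$ is convex, $h_r$ lies above it and is the maximum of its own $r$ affine pieces. Let $\sigma_j(x)$ be the sum of the factors of $\Pi_j(x)$, and put

$$M(x)=K-\sum_j w_j\,h_{r_j}(\sigma_j(x)).$$

Then (2) holds. The arithmetic-geometric mean inequality gives $\Pi_j\le(\sigma_j/r_j)^{r_j}\le h_{r_j}(\sigma_j)$, so $M\le F$.

To maximize $M$, minimize $\sum_jw_jz_j$, requiring $z_j$ to be at least each affine piece of $h_{r_j}$ evaluated at $\sigma_j(x)$. This linear program has $r_j$ constraints for each $j$, with coefficients of $O(r_j\log(r_j+1))$ bits. □

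## 3. Maximum coverage

Let $S_1,\dots,S_m$ be nonempty subsets of a finite set $I$, of size at most $k$ and with weights $w_j\ge0$. For $X\subseteq I$, let $f(X)$ be the total weight of the sets that $X$ meets. MAXIMUM COVERAGE asks for the largest $f(X)$ with $|X|=p$. We allow the more general constraints $|X\cap I_t|=p_t$, where the sets $I_t$ partition $I$ and the $p_t$ are integers with $0\le p_t\le|I_t|$.

Put $\rho_r=1-(1-1/r)^r$. Ageev and Sviridenko obtain the ratio $\rho_k$ from an inequality of Goemans and Williamson (1994), to whom the use of the arithmetic-geometric mean in this setting is due. We have $\rho_r\ge\rho_k$ for $r\le k$, by the mean inequality applied to $r$ copies of $1-1/r$ and $k-r$ ones.

**Theorem 2.** *MAXIMUM COVERAGE with sets of size at most $k$ has a $\rho_k$-approximation algorithm, also under partition constraints.*

**Proof:** Let $G$ be a disjoint union of stars with edge sets $I_t$. Prescribe degree $p_t$ at the centre of star $t$, and bounds $0$ and $1$ at the leaves. On incidence vectors, $f$ equals

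$$F(x)=\sum_jw_j\Big(1-\prod_{i\in S_j}(1-x_i)\Big). \tag{3}$$

The graph has no cycles and its paths have at most two edges, so $F$ is ε-convex by Lemma 1.

Take $M$ from Lemma 2. By (2), a set $S_j$ of size $r$ contributes $w_j\big(1-(|S_j\setminus X|/r)^r\big)$ to $M(\mathbf 1_X)$. This is zero if $X$ misses $S_j$ and at least $\rho_rw_j$ otherwise. Thus

$$M(\mathbf 1_X)\ge\rho_kf(X)\qquad\text{for every }X\subseteq I, \tag{4}$$

and Corollary 1 applies. □

**Remark 1.** The proof is unchanged if some products in (3) are replaced by $\prod_{i\in S_j}x_i$. It therefore covers MAX SAT under the same constraints, when each clause has at most $k$ literals and they all have the same sign.

## 4. Hypergraph Max k-Cut with given sizes of parts

Let $(V,\mathcal E)$ be a hypergraph with weights $w_S\ge0$, and let $p_1,\dots,p_k$ be positive integers with sum $|V|$. In this section $k\ge2$ denotes the number of parts. A partition of $V$ *cuts* an edge if no part contains that edge. We seek a partition with part sizes $p_1,\dots,p_k$ that cuts the largest weight. Edges with fewer than two vertices are never cut and are discarded.

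Put $\lambda_r=1-(1-1/r)^r-r^{-r}$ and $\lambda=\min_{S\in\mathcal E}\lambda_{|S|}$. The original proof of the next theorem distinguishes three cases, according to the largest fractional share of an edge held by one part.

**Theorem 3.** *Hypergraph Max $k$-Cut with given sizes of parts has a $\lambda$-approximation algorithm.*

**Proof:** Let $G$ be the complete bipartite graph between $V$ and $\{1,\dots,k\}$. Prescribe degree $1$ at each $i\in V$ and degree $p_t$ at each $t$. The binary points of $P$ are the feasible partitions, and their weights are given by

$$F(x)=\sum_{S\in\mathcal E}w_S\Big(1-\sum_{t=1}^k\prod_{i\in S}x_{it}\Big).$$

Each product involves edges with the common end $t$, so $F$ is ε-convex.

Take $M$ from Lemma 2. Suppose that a partition splits an edge $S$ of size $r$ into pieces of sizes $m_1,\dots,m_k$. By (2), the edge contributes $w_S\big(1-r^{-r}\sum_tm_t^r\big)$ to $M$, which is zero if $S$ is not cut. If $S$ is cut, some piece has size $m$ with $1\le m\le r-1$, and

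$$\sum_tm_t^r\le m^r+(r-m)^r\le1+(r-1)^r .$$

The first inequality merges the other pieces, and the second is convexity in $m$. So a cut edge contributes at least $\lambda_rw_S$, and Corollary 1 applies. □

We have $\lambda_2=1/2$. By the next lemma, the ratio is thus always at least $1/2$, and it exceeds $1-e^{-1}$ when all edges have at least three vertices.

**Lemma 3.** *If $r\ge3$, then $\lambda_r>1-e^{-1}$.*

**Proof:** Keeping two terms of a binomial expansion and using $(r-1)^{r-1}\ge4$, we get

$$e^{-1}>\Big(1-\frac1{2r}\Big)^{2r}=\Big(1-\frac1r+\frac1{4r^2}\Big)^r\ge\Big(1-\frac1r\Big)^r+\frac{(r-1)^{r-1}}{4r^r}\ge1-\lambda_r.\qquad\square$$

**Remark 2.** Ageev and Sviridenko also bound their output against the optimum of the natural relaxation $L$. Our proofs do not need this, but it is easily recovered.

For cuts, $L=\sum_Sw_Sz_S$, where $z_S=\min\{1,r-\max_t\mu_t\}$, $r=|S|$ and $\mu_t=\sum_{i\in S}x_{it}$. The vector $\nu=(r-z_S,z_S,0,\dots,0)$ majorizes $\mu$: the totals agree and, for each $l$, the $l$ largest entries of $\nu$ sum to at least those of $\mu$. This implies $\sum_th(\mu_t)\le\sum_th(\nu_t)$ for every continuous convex $h$ (Hardy et al., 1952, Theorem 108). Hence

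$$\sum_th_r(\mu_t)\le h_r(r-z_S)+h_r(z_S)=1-\lambda_rz_S,$$

and $F\ge M\ge\lambda L$ on $P$.

For coverage, $L=\sum_jw_jz_j$ with $z_j=\min\{1,\sum_{i\in S_j}x_i\}$. With $r=|S_j|$ we have $h_r(\sigma_j)\le h_r(r-z_j)=1-\rho_rz_j$, so $F\ge M\ge\rho_kL$.

## 5. Maximum coverage under a knapsack constraint

Keep the notation of Section 3, but give the elements costs $c_i\ge0$ and require only $c(X)=\sum_{i\in X}c_i\le B$, where $B\ge0$. Elements of cost zero can be taken at once and removed together with the sets they meet, so we assume $c_i>0$.

Khuller et al. (1999) obtained the ratio $1-e^{-1}$, and Ageev and Sviridenko obtained $\rho_k$. Both use the partial enumeration of Sahni (1975), as do we. We enumerate the four *most expensive* elements of the optimum, round the last fractional coordinate *up*, and pay for it by dropping one of the four. The idea of repairing an overfull knapsack by discarding the least useful of several pieces also occurs in Kulik et al. (2013).

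We assume $k\ge2$, so that $\rho_k\le3/4$. The original proof uses this too, without stating it. For $k=1$ the ratio $\rho_1=1$ would mean solving the knapsack problem exactly.

**Algorithm.** The candidates are the feasible sets of at most three elements, together with the sets produced as follows from each four-element set $A$ with $c(A)\le B$.

1. Let $F_A$ be the function (3) for the sets $S_j$ that miss $A$, and let $M_A$ be its minorant from Lemma 2. Maximize $M_A$ over $x\in[0,1]^I$ subject to $\sum_ic_ix_i\le B-c(A)$, with $x_i=0$ whenever $i\in A$ or $c_i>\min_{a\in A}c_a$.
2. While two coordinates $x_i,x_l$ are non-integral, replace them by $x_i+\varepsilon/c_i$ and $x_l-\varepsilon/c_l$. Of the two extreme values of $\varepsilon$ that keep both in $[0,1]$, use one with the larger value of $F_A$.
3. Put $Y=A\cup\{i:x_i>0\}$ and produce the four sets $Y\setminus\{a\}$, $a\in A$.

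The output is a candidate of largest weight.

**Theorem 4.** *For sets of size at most $k$, where $k\ge2$, this is a $\rho_k$-approximation algorithm for maximum coverage with a knapsack constraint.*

**Proof:** Each move in step 2 preserves the cost and makes another coordinate integral. By Lemma 1 it does not decrease $F_A$. It also preserves a common denominator of the numbers $c_i$ and $c_ix_i$, so the running time is polynomial. At most one non-integral coordinate survives, and its element costs no more than any $a\in A$. Hence every $Y\setminus\{a\}$ is feasible.

Let $X^*$ be optimal. We may assume $|X^*|\ge4$. Let $A$ consist of four most expensive elements of $X^*$. Then $\mathbf 1_{X^*\setminus A}$ is feasible in step 1. Since $F_A$ is nondecreasing in each coordinate, the final vector $x$ satisfies

$$f(Y)-f(A)\ge F_A(x)\ge M_A(\mathbf 1_{X^*\setminus A})\ge\rho_k\big(f(X^*)-f(A)\big).$$

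The last inequality is (4) for the sets missing $A$. As $\rho_k\le3/4$, it follows that

$$f(Y)\ge\rho_kf(X^*)+f(A)/4 .$$

Deleting $a$ from $Y$ loses exactly the sets with $S_j\cap Y=\{a\}$. For the four choices of $a\in A$ these families are disjoint, and all their members meet $A$. So one of the deletions loses at most $f(A)/4$. □

## 6. Scheduling unrelated machines with bounded numbers of jobs

There are $n$ jobs. Job $j$ has weight $w_j\ge0$ and takes time $p_{ij}>0$ on machine $i$. Machine $i$ may receive at most $b_i$ jobs, where the $b_i$ are nonnegative integers with $\sum_ib_i\ge n$. We seek a nonpreemptive schedule of least total weighted completion time.

Without the bounds $b_i$, the ratio $3/2$ is due to Skutella (2001) and to Sethuraman and Squillante (1999). Ageev and Sviridenko extended it to the present problem. The device of making the objective convex by adding diagonal terms comes from those earlier works. We use the resulting function directly as an upper bound.

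**Theorem 5.** *This scheduling problem has a $3/2$-approximation algorithm.*

**Proof:** On machine $i$ it is optimal to process the assigned jobs in nonincreasing order of $\theta_{ij}=w_j/p_{ij}$ (Smith, 1956). Fix such an order $\prec_i$ on all jobs. Let $G$ join all jobs to all machines, with degree $1$ at each job and degree between $0$ and $b_i$ at machine $i$. The cost of a binary $x\in P$ is

$$F(x)=\sum_{i,j}w_jp_{ij}x_{ij}+\sum_i\sum_{l\prec_ij}w_jp_{il}x_{ij}x_{il}.$$

Each product involves edges at one machine, so $-F$ is ε-convex. Put

$$Q(x)=F(x)+\tfrac12\sum_{i,j}w_jp_{ij}x_{ij}^2 .$$

Then $F\le Q$ everywhere, and $Q\le\frac32F$ at binary points. The function $Q$ is convex, because its quadratic part is

$$\frac12\sum_i\sum_{j,l}\min\{\theta_{ij},\theta_{il}\}\,p_{ij}x_{ij}\,p_{il}x_{il}=\frac12\sum_i\int_0^\infty\Big(\sum_{j:\,\theta_{ij}>\tau}p_{ij}x_{ij}\Big)^2d\tau .$$

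A rational minimizer of a convex quadratic function with rational coefficients over a nonempty rational polytope, given by inequalities, can be computed exactly in polynomial time (Kozlov et al., 1979). Now apply Corollary 1 to $-F$, with $M=-Q$ and $C=3/2$. □

## References

A.A. Ageev and M.I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Combinatorial Optimization*, vol. 8, pp. 307–328, 2004.

S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *Proceedings of STACS*, 2021; arXiv:2010.00970.

D. Chakrabarty, "Pipage rounding," lecture notes on approximation algorithms, Dartmouth College.

S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proceedings of STOC*, 2011; arXiv:1103.0040.

M.X. Goemans and D.P. Williamson, "New 3/4-approximation algorithms for the maximum satisfiability problem," *SIAM J. Discrete Math.*, vol. 7, pp. 656–666, 1994.

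G.H. Hardy, J.E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

D. Kang and J. Payor, "Flow rounding," arXiv:1507.08139, 2015.

S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, vol. 70, pp. 39–45, 1999.

M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan, "Polynomial solvability of convex quadratic programming," *Soviet Math. Doklady*, vol. 20, pp. 1108–1111, 1979.

A. Kulik, H. Shachnai, and T. Tamir, "Approximations for monotone and nonmonotone submodular maximization with knapsack constraints," *Math. Oper. Res.*, vol. 38, pp. 729–739, 2013; arXiv:1101.2940.

S. Sahni, "Approximate algorithms for the 0/1 knapsack problem," *J. ACM*, vol. 22, pp. 115–124, 1975.

G. Schäfer and B.G. Zweers, "Maximum coverage with cluster constraints: An LP-based approximation technique," arXiv:2012.04420, 2020.

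J. Sethuraman and M.S. Squillante, "Optimal scheduling of multiclass parallel machines," in *Proceedings of SODA*, 1999, pp. 963–964.

M. Skutella, "Convex quadratic and semidefinite programming relaxations in scheduling," *J. ACM*, vol. 48, pp. 206–242, 2001.

W.E. Smith, "Various optimizers for single-stage production," *Naval Research Logistics Quarterly*, vol. 3, pp. 59–66, 1956.
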